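\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{When Delayed Feedback Control Requires a Forward Model:
An Exact Criterion and a Single-Task Bound for Analytic Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Animals move accurately although their sensory feedback arrives late. Volkinshtein and Meir proved that a controller which solves its tasks exactly under delay must contain a forward model, provided that any two states demand different initial controls in some task. We replace this sufficient condition by a necessary and sufficient condition on the behavior of the deterministic system, which also gives the exact worst-case prediction error. We then show that one reaching task suffices for real analytic control-affine plants with unconstrained inputs and quadratic effort cost, assuming no blow-up and no abnormal minimizers. This class includes fully actuated rigid arms. On compact sets of states, regret $\epsilon$ forces a prediction error $O(\sqrt\epsilon)$, and this exponent cannot be improved. The prediction uses the controller's memory and an arbitrarily short window of delayed observations. The window can be dropped for controllers with a positive reaction time, but not in general. For minimum jerk control with fixed duration, a case previously left open, we construct an exactly optimal controller with no forward model in the original sense, and show that a short window $h$ gives a worst-case error of exact order $\sqrt\epsilon\,h^{-3/2}$.
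\end{abstract}

\section{Introduction}

The sensory delays of the motor system are comparable to the duration of the movements it produces. A common explanation of its accuracy is that it predicts the present state of the limb from old observations and recent commands \cite{Miall}, much as a Smith predictor does \cite{Smith}. To infer such a mechanism from observed performance, one needs to know that every controller with that performance has it.

Volkinshtein and Meir \cite{VM} proved a theorem of this kind. They call two distinct states an NSCTP pair (non separable by correct task performing) if every task can be started from both with the same control value. If there are no such pairs, then the memory of any correct controller, together with the delayed observation, determines the current state. They verified the hypothesis for two linear problems. They asked whether it is necessary, what survives under approximate performance, and whether forward models can be shown to be needed for nonlinear plants. They also left open minimum jerk control with fixed duration, where NSCTP pairs abound. We address these four questions.

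For linear plants, predictors were already known to arise in optimal \cite{Kleinman} and in stabilizing \cite{MR} controllers with delay. The internal model principle \cite{FW,Sontag} concerns models of external signals. More recent work extracts transition laws from agents that are competent on large families of goals in finite stochastic environments \cite{Richens,Cifuentes,GY}. The closest results on memory are those of Nayebi \cite{Nayebi} and Yamin et al.\ \cite{Yamin}. Both allow approximate performance, and \cite{Nayebi} bounds a mean square prediction error by the regret on a family of bets. They work in discrete time, and rely on goals designed as probes or on an assumed gap between the actions required in different situations. Our bound concerns a continuum of states and one ordinary movement, and the separation is derived from the dynamics.

Several of our tools come from elsewhere. The exact criterion is a continuous time analogue of state compatibility in incompletely specified machines \cite{PU}; see \cite{Sakcak} for related results on robot memory. The estimate for analytic families uses the Bautin ideal method \cite{FY,Yomdin}. The controller without a forward model is inspired by reduced order observers \cite{Luenberger}.

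Our contribution has three parts. Theorem~\ref{thm:exact} characterizes the behaviors that force a forward model, and contains the main theorem of \cite{VM}. Theorem~\ref{thm:reach} removes both the separation hypothesis and exact optimality for regular reaching problems on analytic plants, at the price of a short observation window. Theorem~\ref{thm:jerk} shows that this price is unavoidable in general, and settles the minimum jerk problem.

Section~\ref{sec:results} describes the results informally. Section~\ref{sec:methods} gives definitions, statements and proofs, and Section~\ref{sec:disc} discusses limitations.

\section{Results}\label{sec:results}

\subsection{Problem definition}

A deterministic plant has state $x_t$. The controller sees $y_t=x_{(t-D)_+}$, where $D>0$ is the delay, and keeps a memory $c_t$. A new task may be issued at any moment. We say that the controller has a \emph{forward model with window $h$}, where $0\le h<D$, if one map $F$ satisfies
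\begin{equation}\label{eq:fm}
x_t=F\bigl(c_t,\,y_{[t,t+h]}\bigr)
\end{equation}
at all times in all trials. The case $h=0$ is the definition of \cite{VM}, and we call it \emph{strict}.

A positive window gives a weaker property, but $F$ still predicts $D-h$ ahead of the latest state it sees. Moreover, integrating the plant from \eqref{eq:fm} gives $x_{t+h}$. Hence the present state is a function of the controller's memory and inputs over the last $h$ time units.

\subsection{Example: stopping a point mass}

Let $\ddot p=u$, and let the only task be to come to rest at the origin in time $T$ while minimizing $\int u^2$. From position $p$ and velocity $v$ the optimal control is
\[
u_s=-\Bigl(\frac{6p}{T^2}+\frac{4v}{T}\Bigr)+\Bigl(\frac{12p}{T^3}+\frac{6v}{T^2}\Bigr)s .
\]
Its initial value is constant along lines in the state space, so the theorem of \cite{VM} does not apply. Its value and slope together do determine $(p,v)$. This does not yield a strict forward model, because the controller may compute the slope from observations that arrive just after the task is issued. It does yield \eqref{eq:fm} for every $h>0$.

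\subsection{General results}

The example shows that observations still in transit can serve as an external memory. Two histories can therefore share a memory state exactly when they call for the same controls, under every common continuation of the tasks, until their observations first differ. Theorem~\ref{thm:exact} proves this and deduces a formula for the worst prediction error among all controllers with a given behavior. Corollary~\ref{cor:VM} recovers the theorem of \cite{VM} and gives a converse under a reachability condition.

\subsection{Nonlinear reaching}

Suppose that one of the tasks is to reach a fixed target in a fixed time with least cost. We assume analytic control-affine dynamics, unconstrained inputs with quadratic effort cost, no blow-up, and controllable linearizations along optimal trajectories. Theorem~\ref{thm:reach} states that on a compact set of states every controller admits a predictor with
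\[
\bigl|x_t-F(c_t,y_{[t,t+h]})\bigr|\le C\,h^{-N-1/2}\sqrt{R}.
\]
Here $R$ is the excess cost plus the terminal error that would result if this task were issued at time $t$. The constants do not depend on the controller or the delay. Optimal controls need not be unique or satisfy a second order sufficient condition, and nothing is assumed about the other tasks. If the controller has a positive reaction time, the predictor is strict (Corollary~\ref{cor:strict}).

\subsection{Minimum jerk optimal control}

For minimum jerk control \cite{FH} with fixed duration, the answer depends on the window. An exactly optimal controller need not have a strict forward model, even one with bounded error, but it has an exact forward model for every positive window. With exact arrival and excess cost at most $\epsilon$, the worst prediction error for small $h$ is $\sqrt\epsilon\,h^{-3/2}$ up to constant factors (Theorem~\ref{thm:jerk}).

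\section{Methods and Detailed Proofs}\label{sec:methods}

\subsection{Basic definitions}

We write $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|_I$ for the $L^2$ norm on an interval $I$. The plant is $\dot x=A_p(x,u)$ on $X\subseteq\R^n$. Admissible controls take values in $U\subseteq\R^m$, are piecewise continuous, and are continuous from the right. We assume that each generates, from each initial state, a unique trajectory that stays in $X$ for all time.

A \emph{trial} consists of an initial state and a \emph{schedule}: switching times $0=t_0<t_1<\cdots$, finitely many in each bounded interval, with tasks $a_i\in X^*$. The \emph{input} $\omega_t$ consists of $y_t$, the current task, and a flag indicating whether $t$ is a switching time. Segments of signals are shifted to start at time zero, and juxtaposition denotes concatenation.

\begin{defn}
A \emph{behavior} $\pi$ assigns an admissible control to every trial, with $u_t$ depending only on $x_0$ and the schedule on $[0,t]$. Since $y_0=x_0$, we may write $u_t=\pi(\omega_{[0,t]})$. A \emph{controller} with behavior $\pi$ has a memory $c_t$, with values in an arbitrary set and a fixed initial value, such that in all trials
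\begin{equation}\label{eq:ctrl}
c_{t+s}=\mathcal M(c_t,\omega_{[t,t+s)}),\qquad u_t=\mathcal B(c_t,\omega_t)
\end{equation}
for fixed maps $\mathcal M$ and $\mathcal B$.
\end{defn}

This includes the differential equation controllers of \cite{VM}, with their initialization regarded as the response to the first input. The memory $c_t$ is read before a switch at time $t$ takes effect, as is implicit in \cite{VM}.

For each state $x$ and task $a$, a nonempty set $U^*(x,a)$ of admissible controls is declared to solve the task. A behavior, or a controller, is \emph{correct} if from each $t_i$ until the next switch it follows a member of $U^*(x_{t_i},a_i)$. Tolerances are allowed by enlarging these sets. States $x\ne x'$ form an \emph{NSCTP pair} if for every $a$ there are $u\in U^*(x,a)$ and $u'\in U^*(x',a)$ with $u_0=u'_0$.

Fix a behavior. A \emph{history} is a segment $H=\omega_{[0,t)}$, $t>0$, that occurs in some trial. It determines the state $x(H)=x_t$, the memory $c(H)=c_t$ of any controller with this behavior, and the \emph{pending observations}
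\[
y^H(s)=y_{t+s},\qquad 0\le s\le D .
\]
If $y^H$ and $y^{H'}$ agree at zero, their \emph{splitting time} is the largest $s\le D$ such that they agree on $[0,s]$. It is less than $D$ when $x(H)\ne x(H')$.

A segment $v$ on a closed interval $[0,r]$, $r\ge0$, \emph{continues} $H$ if $Hv$ occurs in a trial. For $r\le D$ this means that its observations are $y^H_{[0,r]}$ and that its tasks and flags extend the schedule of $H$. The latter condition depends on $H$ only through its last task.

\begin{defn}
Let $0\le h<D$. The \emph{prediction error} of a controller is
\[
\err_h=\inf_F\,\sup_H\,\bigl|x(H)-F(c(H),y^H_{[0,h]})\bigr|\in[0,\infty].
\]
Histories $H,H'$ of a behavior $\pi$ are \emph{$h$-confusable} if $x(H)\ne x(H')$, their pending observations agree on $[0,h]$, and $\pi(Hv)=\pi(H'v)$ for every $v$ that continues both.
\end{defn}

In the maximum norm the radius of a set is half its diameter. Therefore
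\begin{equation}\label{eq:diam}
2\,\err_h=\sup\bigl\{|x(H)-x(H')|:\ c(H)=c(H'),\ y^H_{[0,h]}=y^{H'}_{[0,h]}\bigr\}.
\end{equation}
In particular, $\err_h=0$ exactly when \eqref{eq:fm} holds for some $F$ and all $t>0$. At $t=0$ the state is observed directly.

\subsection{General results}

\begin{thm}\label{thm:exact}
For every behavior $\pi$ and every $0\le h<D$,
\[
\sup_{\text{controllers with behavior }\pi}\err_h
=\tfrac12\sup\bigl\{|x(H)-x(H')|:\ H,H'\text{ are $h$-confusable}\bigr\},
\]
where $\sup\emptyset=0$. Thus every controller with behavior $\pi$ has a forward model with window $h$ if and only if $\pi$ has no $h$-confusable histories.
\end{thm}

\begin{proof}
If $c(H)=c(H')$, then \eqref{eq:ctrl} gives $\pi(Hv)=\pi(H'v)$ for every common continuation $v$. With \eqref{eq:diam}, this bounds the left side by the right side.

Conversely, let $H,H'$ be $h$-confusable, with $H$ no longer than $H'$. It suffices to construct a controller with behavior $\pi$ and $c(H)=c(H')$. A \emph{word} is any input-valued function on an interval $[0,t)$, possibly empty, whether or not it occurs in a trial. Let $\approx$ be the equivalence relation generated by $Hw\approx H'w$ for all words $w$. It is preserved by appending a word. Take the memory to be the class of the past input, and let $\mathcal M$ be concatenation. We must show that $\mathcal B$ is well defined: if $G\approx G'$, and $G\omega$ and $G'\omega$ both occur for a single input value $\omega$, then $\pi(G\omega)=\pi(G'\omega)$.

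If $H$ is not an initial segment of $H'$, the nontrivial classes are the pairs $\{Hw,H'w\}$. The claim is then part of the definition of confusability.

Otherwise $H'=HQ$ for a word $Q$ of length $\delta>0$. Distinct equivalent words now have the form $Hw$ and $HQ^lw$ with $l\ge1$. So suppose that $v$ continues both $H$ and $HQ^l$. We show that it continues each $HQ^j$, $0\le j\le l$.

Let $\eta$ be the observation in a trial beginning with $HQ^lv$, with time measured from the end of $H$. The pending observations of $HQ^j$ are $\eta(j\delta+\cdot)$. Let $s<D$ be the splitting time of $H$ and $H'$. Then $\eta(\tau)=\eta(\tau+\delta)$ on $[0,s]$, and this fails at points arbitrarily close to the right of $s$. Since $\eta$ begins with $l$ copies of the same segment, $\rho=s-(l-1)\delta$ is nonnegative. The functions $\eta(j\delta+\cdot)$ with $j\le l-1$ all agree on $[0,\rho+\delta]$, and the one with $j=l$ splits from them at time $\rho$. Hence $v$ has length at most $\rho$, and its observations fit every $HQ^j$. Its tasks also fit, because the histories $HQ^j$ with $j\ge1$ have the same last task.

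It follows that $Q^jv$ continues both $H$ and $H'$ for each $j<l$. Thus $\pi(HQ^jv)=\pi(HQ^{j+1}v)$ for these $j$, and $\pi(Hv)=\pi(HQ^lv)$.
\end{proof}

Part (i) of the next statement is the main theorem of \cite{VM}.

\begin{cor}\label{cor:VM}
(i) If there are no NSCTP pairs, every correct controller has a strict forward model.

(ii) Suppose that a correct behavior has two histories of equal length, with different last tasks and splitting time zero, whose states form an NSCTP pair. Then some correct controller has no strict forward model.
\end{cor}

\begin{proof}
(i) Two $0$-confusable histories are both continued by the single instant at which an arbitrary task is issued. Under a correct behavior their states would therefore form an NSCTP pair.

(ii) Change the behavior only in trials where one of the two histories is followed at once by a switch. Use solving controls with a common initial value for that task, and any solving controls for later tasks. The new behavior is correct. A common continuation of the two histories must begin with a switch, since the last tasks differ, and must have length zero. So they are $0$-confusable, and Theorem~\ref{thm:exact} applies.
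\end{proof}

The hypothesis of (i) is not necessary. If a problem satisfies it, adjoining a constant state coordinate that no task involves creates NSCTP pairs. It creates no confusable histories for a correct behavior, since that coordinate is observed.

\subsection{Nonlinear reaching}

Let $X=\R^n$ and $U=\R^m$, and fix a target $x^*$ and a duration $T>0$. The plant and the cost are
\[
\dot x=f(x)+g(x)u,\qquad J(x,u)=\int_0^T\bigl(\tfrac12u_s^\top u_s+q(x_s)\bigr)\,ds ,
\]
where $x$ in $J(x,u)$ is the initial state. Let $E(x,u)$ be the state at time $T$. In this section $\|\cdot\|$ means $\|\cdot\|_{[0,T]}$.

\begin{assumption}\label{ass}
The functions $f,g,q$ are real analytic and $q\ge0$. Trajectories exist on $[0,T]$ for all $u\in L^2$, and are uniformly bounded when $x$ and $\|u\|$ are bounded.
\end{assumption}

We use two standard facts about control-affine systems (see, e.g., \cite{Trelat}). The maps $E$ and $J$ are smooth on $\R^n\times L^2$. Also, if initial states converge and controls converge weakly in $L^2$, the trajectories converge uniformly. The second fact implies that
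\[
V(x)=\inf\{J(x,u):E(x,u)=x^*\}
\]
is attained whenever it is finite.

\begin{defn}
A state $x$ is \emph{regular} if $V(x)<\infty$ and $D_uE(x,u)$ is onto for every optimal $u$. In other words, the linearization along each optimal trajectory is controllable, so there are no abnormal minimizers. The \emph{regret} of a control is
\[
R(x,u)=\bigl(J(x,u)-V(x)\bigr)_++|E(x,u)-x^*| .
\]
\end{defn}

Let $X^*$ be any set of tasks that contains this reaching task. Given a controller and a history $H$, let $u^H$ be the control produced when the reaching task is issued at the end of $H$ and is not interrupted. Put $R(H)=R(x(H),u^H)$.

The \emph{extremal system} for $\zeta=(x,p)\in\R^{2n}$ is obtained from
\begin{equation}\label{eq:adj}
\dot x=f(x)+g(x)u,\qquad \dot p=-\nabla q(x)-\bigl[D_x(f(x)+g(x)u)\bigr]^\top p
\end{equation}
by substituting $u=-g(x)^\top p$ after the differentiation. It is an analytic equation $\dot\zeta=G(\zeta)$. Let $Z_M$ be the compact set of initial values whose solutions exist on $[0,T]$ and have norm at most $M$ there. For $\zeta\in Z_M$, let $u^\zeta$ be the control $-g^\top p$ along that solution.

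The first lemma compares a nearly optimal control with an extremal. The extremal need not be optimal or reach the target, which is why no nondegeneracy of the minimum is required.

\begin{lem}\label{lem:ext}
Under Assumption~\ref{ass}, let $K$ be a compact set of regular states. There is $M\ge1$ such that, whenever $x\in K$ and $R(x,u)\le1/M$, some $\zeta\in Z_M$ satisfies $\|u-u^\zeta\|\le M\sqrt{R(x,u)}$.
\end{lem}

\begin{proof}
We first work near an optimal pair $(\bar x,\bar u)$ with $\bar x\in K$. Choose an $n$-dimensional space of controls on which $D_uE(\bar x,\bar u)$ is invertible. By the implicit function theorem, for $(x,w)$ near $(\bar x,\bar u)$ there is a correction of $w$ in this space, of norm at most $C|E(x,w)-x^*|$, that reaches the target. Since $J$ is locally Lipschitz,
\begin{equation}\label{eq:corr}
V(x)\le J(x,w)+C|E(x,w)-x^*| .
\end{equation}
Taking $w=\bar u$ shows that $V$ is upper semicontinuous at $\bar x$.

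For $(x,u)$ near $(\bar x,\bar u)$, let $e$ be the orthogonal projection of $\nabla_uJ$ onto $\ker D_uE$. Then $e=\nabla_uJ+(D_uE)^*\nu$, where $e$ and $\nu\in\R^n$ are locally bounded because $D_uE$ is onto. Apply \eqref{eq:corr} to $w=u-\tau e$ with small $\tau>0$. Taylor's formula gives
\[
V(x)\le J(x,u)-\tau\|e\|^2+C\tau^2\|e\|^2+C|E(x,u)-x^*|,
\]
with $C$ independent of $\tau$. Fixing $\tau$ small enough, we obtain $\|e\|^2\le CR(x,u)$.

Let $p$ solve \eqref{eq:adj} along $u$ with $p_T=\nu$. The adjoint formula for the gradient of $J+\nu^\top E$ reads $e_s=u_s+g(x_s)^\top p_s$. As \eqref{eq:adj} is affine in $u$, the pair $\zeta_s=(x_s,p_s)$ satisfies
\[
\dot\zeta=G(\zeta)+G_1(\zeta)e
\]
with $G_1$ continuous. This pair is bounded, uniformly for $(x,u)$ near $(\bar x,\bar u)$, by Assumption~\ref{ass} and Gronwall's inequality. For small $\|e\|$, Gronwall's inequality also shows that the extremal starting at $\zeta_0$ exists on $[0,T]$ and stays within $C\|e\|$ of $\zeta_s$. Hence $\|u-u^{\zeta_0}\|\le C\|e\|$. The conclusion therefore holds near $(\bar x,\bar u)$ for all sufficiently large $M$.

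If the lemma were false, there would be pairs $(x^j,u^j)$ violating it with $M=j$. Pass to a subsequence with $x^j\to\bar x\in K$. Upper semicontinuity gives $\limsup J(x^j,u^j)\le V(\bar x)$, so a further subsequence of $u^j$ converges weakly to some $\bar u$. The trajectories converge uniformly. Thus $E(\bar x,\bar u)=x^*$ and
\[
V(\bar x)\le J(\bar x,\bar u)\le\liminf J(x^j,u^j)\le\limsup J(x^j,u^j)\le V(\bar x).
\]
So $\bar u$ is optimal and $\|u^j\|\to\|\bar u\|$, which makes the convergence strong. This contradicts the local result.
\end{proof}

The second lemma says that in a compact analytic family, a short initial segment bounds the whole function linearly. It is a form of Taylor domination \cite{FY,Yomdin}, and we prove the version we need.

\begin{lem}\label{lem:dom}
Let $\Omega\subset\R^d$ be compact, and let the $\R^m$-valued function $\phi(s,z)$ be real analytic near $[0,T]\times\Omega$. There are $N$ and $C$ such that $\mu(z)=\max_{0\le j\le N}|\partial_s^j\phi(0,z)|$ satisfies
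\[
\|\phi(\cdot,z)\|\le C\mu(z),\qquad
\mu(z)\le Ch^{-N-1/2}\|\phi(\cdot,z)\|_{[0,h]}
\]
for all $z\in\Omega$ and $0<h\le T$.
\end{lem}

\begin{proof}
Fix $z_0\in\Omega$. Extend $\phi$ to a bounded holomorphic function on $\mathcal N\times\Delta$, where $\mathcal N$ is a connected complex neighborhood of $[0,T]$ and $\Delta$ is a polydisc centered at $z_0$. The ring of holomorphic germs at $z_0$ is Noetherian and local, with maximal ideal $\mathfrak m$. Let $\mathcal I$ be the ideal generated by the components of all the germs $\partial_s^j\phi(0,\cdot)$. Choose $N$ so that those with $j\le N$ generate it.

By Krull's intersection theorem, $\mathcal I=\bigcap_k(\mathcal I+\mathfrak m^k)$. So $\mathcal I$ is the common kernel of a family of linear functionals, each involving finitely many derivatives at $z_0$. This has two consequences. First, the bounded holomorphic functions on $\Delta$ with germ in $\mathcal I$ form a Banach space $\mathcal E$ under the supremum norm. Second, each component of $\phi(s,\cdot)$ lies in $\mathcal E$ for every $s\in\mathcal N$. Indeed, applying one of the functionals to it gives a holomorphic function of $s$ that vanishes to all orders at zero.

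Every $b\in\mathcal E$ is locally a combination of the generators, so it belongs to one of the sets
\[
\bigl\{b\in\mathcal E:\ |b(z)|\le k\mu(z)\text{ for all }z\in\Delta\text{ with }|z-z_0|<1/k\bigr\},\qquad k=1,2,\dots
\]
These sets are closed, convex and symmetric. By Baire's theorem, one of them contains a ball about zero. Consequently $\sup_{s\in\mathcal N}|\phi(s,z)|\le C\mu(z)$ for $z$ near $z_0$. A finite cover gives this bound on $\Omega$ with common $N$, $C$ and $\mathcal N$, and proves the first inequality.

By rescaling and equivalence of norms, the Taylor polynomial of $\phi(\cdot,z)$ of degree $N$ has $L^2$ norm at least $ch^{N+1/2}\mu(z)$ on $[0,h]$, for $h\le1$. By Cauchy's estimates, the remainder has norm at most $Ch^{N+3/2}\mu(z)$ for small $h$. This proves the second inequality for $h$ below a fixed threshold. Larger $h\le T$ are covered by monotonicity of the norm, after enlarging $C$.
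\end{proof}

\begin{thm}\label{thm:reach}
Under Assumption~\ref{ass}, let $K$ be a compact set of regular states. There are $N$ and $C$, depending only on $f,g,q,x^*,T$ and $K$, with the following property. For every delay $D$, every $0<h<\min(D,T)$ and every controller, there is a map $F$ such that
\begin{equation}\label{eq:main}
\bigl|x(H)-F(c(H),y^H_{[0,h]})\bigr|\le Ch^{-N-1/2}\sqrt{R(H)}\qquad\text{whenever }x(H)\in K .
\end{equation}
If all states are regular and the controller always performs the reaching task optimally, then $\err_h=0$ for every $0<h<D$.
\end{thm}

\begin{proof}
We first show that, with $L=Ch^{-N-1/2}$, all $x,x'\in K$ and $u,u'\in L^2$ satisfy
\begin{equation}\label{eq:key}
|x-x'|\le L\Bigl(\|u-u'\|_{[0,h]}+\sqrt{R(x,u)}+\sqrt{R(x',u')}\Bigr).
\end{equation}
Let $\varrho$ be the sum of the two square roots, and take $M$ from Lemma~\ref{lem:ext}. If either regret exceeds $1/M$, then \eqref{eq:key} holds for large $C$ because $K$ is bounded. Otherwise choose $\zeta,\zeta'\in Z_M$ as in that lemma. Apply Lemma~\ref{lem:dom} to $\phi(s,\zeta,\zeta')=u^\zeta_s-u^{\zeta'}_s$ on $\Omega=Z_M\times Z_M$. This function is analytic, since the flow of an analytic vector field is analytic on its open domain. The triangle inequality gives
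\[
\|u-u'\|\le Ch^{-N-1/2}\bigl(\|u-u'\|_{[0,h]}+\varrho\bigr).
\]
Both controls lie in a fixed ball of $L^2$, so both trajectories lie in a fixed compact set. Their difference $d_s$ satisfies $|\dot d_s|\le C(1+|u_s|)|d_s|+C|u_s-u'_s|$. Gronwall's inequality, applied backwards from time $T$, yields
\[
|x-x'|\le C\bigl(|d_T|+\|u-u'\|\bigr).
\]
Finally $|d_T|\le R(x,u)+R(x',u')\le\varrho$. This proves \eqref{eq:key}.

Following McShane's extension formula \cite{McShane}, define $\Psi:L^2(0,h)\to\R^n$ coordinatewise by
\[
\Psi^{(i)}(v)=\inf_{x'\in K,\ u'\in L^2}\Bigl\{x'^{(i)}+L\|u'-v\|_{[0,h]}+L\sqrt{R(x',u')}\Bigr\}.
\]
For $x\in K$ and $v=u_{[0,h]}$, the choice $(x',u')=(x,u)$ bounds the infimum from above, and \eqref{eq:key} bounds it from below. The result is
\begin{equation}\label{eq:dec}
|x-\Psi(u_{[0,h]})|\le L\sqrt{R(x,u)} .
\end{equation}
By \eqref{eq:ctrl}, the segment $u^H_{[0,h]}$ is a function of $c(H)$ and $y^H_{[0,h]}$. Composing this function with $\Psi$ gives $F$.

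For the last assertion, we may assume $h<T$, since $\err_h$ does not increase with $h$. Take any two histories appearing in \eqref{eq:diam}. Applying \eqref{eq:main} with $K=\{x(H),x(H')\}$ shows that their states coincide.
\end{proof}

The map $\Psi$ is Lipschitz and is the same for all controllers. For optimal controls, the first inequality of Lemma~\ref{lem:dom} also shows that the derivatives $u_0,\dot u_0,\dots,u^{(N)}_0$ determine $x\in K$. Thus a higher order separation condition, of the kind anticipated in \cite{VM}, holds automatically.

Say that a controller has \emph{reaction time} $h$ if $u^H_{[0,h]}$ depends only on $c(H)$ and $y^H(0)$. This holds whenever an observation needs time $h$ to pass through the controller and affect its output.

\begin{cor}\label{cor:strict}
In the setting of Theorem~\ref{thm:reach}, a controller with reaction time $h$ satisfies \eqref{eq:main} with $F$ depending only on $c(H)$ and $y^H(0)$. If all states are regular and it always performs the reaching task optimally, it has a strict forward model.
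\end{cor}

\begin{proof}
The estimate $\Psi(u^H_{[0,h]})$ in \eqref{eq:dec} now depends only on these two arguments. The second claim again follows by taking two-point sets $K$.
\end{proof}

\paragraph{Rigid arms.}
Consider an arm with revolute joints and a torque at each joint,
\[
\mathsf M(\vartheta)\ddot\vartheta+\mathsf C(\vartheta,\dot\vartheta)\dot\vartheta+\mathsf B\dot\vartheta+\nabla\mathsf P(\vartheta)=\tau .
\]
The inertia $\mathsf M$ and the potential $\mathsf P$ are analytic and periodic, $\mathsf M$ is positive definite, $\mathsf C$ is the Coriolis matrix, and the constant friction matrix $\mathsf B$ is positive semidefinite. Take $q=0$, and either $u=\tau$, or $u=\dot\tau$ with $\tau$ part of the state. The latter is the minimum torque change model \cite{Uno}. The mechanical energy $\mathsf E$, normalized to be nonnegative, satisfies $\dot{\mathsf E}\le\dot\vartheta^\top\tau\le C(1+\mathsf E)|\tau|$, which gives Assumption~\ref{ass}. A global change of coordinates and an invertible feedback turn the plant into chains of integrators. So every target is reachable and every linearization is controllable. All states are regular, and Theorem~\ref{thm:reach} applies for any number of joints, any target and any duration.

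\paragraph{The role of the hypotheses.}
Inequality \eqref{eq:key} fails if ``analytic'' is replaced by ``smooth''. Let $\dot x=g(x)u$ in the plane, with $q=0$ and $x^*=0$, where $g$ is a smooth rotation-valued function equal to $\pm I$ near $(\pm1,0)$. Optimal paths are straight, and from both points the optimal control begins with the constant $(-1/T,0)$.

It also fails without regularity. For the polynomial plant $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=x_1^2(x_2^2-1)^2$, any path from $(1,\pm1,0)$ to the origin stays in $\{x_1=0\}\cup\{x_2^2=1\}$. With $q=0$, both optimal controls equal $(-2/T,0)$ on $[0,T/2)$.

\subsection{Minimum jerk optimal control}

The coordinates of the planar problem decouple, so we treat one of them. The state $x\in\R^3$ consists of position, velocity and acceleration, and $\dot x=Ax+Bu$ is the triple integrator. The duration $T$ is fixed. Task $a\in\R$ is to reach $(a,0,0)$ in time $T$, with cost $\frac12\int_0^Tu^2$. A controller is \emph{$\epsilon$-correct} if it is correct when $U^*(x,a)$ consists of the admissible controls that arrive exactly, with cost at most $\epsilon$ above the minimum.

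With time $S$ remaining, the optimal control is (see \cite{FH,VM})
\begin{equation}\label{eq:gain}
\kappa=\frac{60a}{S^3}-k(S)x,\qquad k(S)=\Bigl(\frac{60}{S^3},\frac{36}{S^2},\frac9S\Bigr).
\end{equation}
Let $\pi_0$ be the behavior that applies \eqref{eq:gain}, and applies zero once a task is completed. We need two facts.

First, the Hamilton--Jacobi equation shows that along any trajectory the optimal remaining cost has derivative $\frac12(u-\kappa)^2-\frac12u^2$. For a task issued at time $\sigma$ and completed exactly, it follows that
\begin{equation}\label{eq:excess}
\text{excess cost}\ \ge\ \tfrac12\|u-\kappa\|^2_{[\sigma,\sigma']}\qquad(\sigma<\sigma'<\sigma+T),
\end{equation}
with equality if the control is optimal after $\sigma'$.

Second, in time $r$ after a switch to $a$, the behavior $\pi_0$ maps $x$ to $\Phi_rx+\Gamma_ra$, for a matrix $\Phi_r$ and a vector $\Gamma_r$. As $r\to0$,
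\[
(\Phi_r-I)/r\to A-Bk(T),\qquad \Gamma_r/r\to60T^{-3}B .
\]
The limiting pair is controllable. Hence $\Gamma_r,\Phi_r\Gamma_r,\Phi_r^2\Gamma_r$ are independent for small $r$, and three successive tasks, each followed for time $r$, can produce any state.

\begin{thm}\label{thm:jerk}
Fix $T,D>0$.

(i) There is a $0$-correct controller with $\err_0=\infty$. Its memory obeys a differential equation with jumps at the switching times.

(ii) There are $c,C,h_0>0$ such that, for all $0<h\le h_0$ and $\epsilon\ge0$,
\[
c\sqrt\epsilon\,h^{-3/2}\ \le\ \sup_{\epsilon\text{-correct controllers}}\err_h\ \le\ C\sqrt\epsilon\,h^{-3/2}.
\]
\end{thm}

\begin{proof}
Fix $r<\min(D,T)/5$ for which the second fact holds. Take it small enough that, for $0\le s\le3r$, both $\Phi_s$ and the linear map $(x_0,a_0)\mapsto(x_s,u_s)$ of an uninterrupted task under $\pi_0$ are invertible. This is possible because both are invertible at $s=0$.

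\medskip
\noindent\emph{Proof of (i).} The behavior $\pi_0$ is realized by a controller that keeps a clock and a log of $x_0$, the switching times and the tasks. We alter its memory in trials whose first five switching times are $t_0=0$ and $t_i=D+(i-3)r$, $1\le i\le4$. Put $\theta=(x_0,a_0,\dots,a_4)\in\R^8$.

For $t\in[t_4,t_4+2r]$ we have $t-D\in[r,3r]$, which precedes $t_1$. So $y_t=Y(t)\theta$, whatever tasks follow. Until the next switch we also have $x_t=W(t)\theta$. The matrices $Y$ and $W$ are polynomial in $t$. The linear map
\[
\theta\longmapsto\bigl(Y(t)\theta,\ u_{t-D},\ W(t)\theta,\ a_4\bigr)
\]
is invertible. Indeed, the first two entries determine $(x_0,a_0)$, and the last two then determine $a_1,\dots,a_4$ by the choice of $r$.

Let $S=T+t_4-t$, and put
\[
\xi(t)=\Bigl(\frac{TS}{60},\,-\frac{T+S}{36},\,\frac19\Bigr)^\top,
\qquad\text{so that}\qquad k(T)\xi(t)=k(S)\xi(t)=0 .
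\]
Let $\ell(t)\in\R^8$ be the preimage of $(0,1,\xi(t),0)$, which is smooth in $t$. Then $Y\ell=0$. The equation $\dot y_t=Ay_t+Bu_{t-D}$ gives $\dot Y\ell=B$, and so $Y\dot\ell=-B\neq0$. In particular $\ell$ and $\dot\ell$ are independent. Let $P(t)$ be the orthogonal projection whose kernel they span. We have
\[
\ker P\cap\ker Y=\R\ell,\qquad \dot P\ell=-P\dot\ell=0 .
\]
The stacked matrix $\binom PY$ has constant rank, so its pseudoinverse $\Sigma(t)$ is smooth. Moreover $\Sigma\binom PY\theta-\theta\in\R\ell$ for all $\theta$.

At time $t_4$, erase $\theta$ from the log and store $b=P(t_4)\theta$. Let $t'$ be the earlier of $t_4+r$ and the next switching time. On $[t_4,t']$ use the linear equation
\[
\dot b=\dot P\,\hat\theta,\qquad \hat\theta=\Sigma\binom{b}{y}.
\]
Its unique solution is $b_t=P(t)\theta$, because $\dot P\ell=0$. Thus $W\hat\theta$ differs from $x_t$ by a multiple of $\xi(t)$. Substituting it for $x_t$ in \eqref{eq:gain} gives the optimal control, both for the current task and at the instant a new one is issued.

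After $t'$, freeze $b$ and log new tasks as usual. A further register $w$, zero until $t'$, obeys $\dot w=Y^\top y$ until $t_4+2r$ and is then frozen. At every time after $t'$, the pair $(b,w)$ is an injective linear function of $\theta$. To see this, suppose that both vanish. From $\theta^\top w=0$ we get $Y\theta=0$ on an interval starting at $t'$. Together with $b=0$ this gives $\theta=\lambda\ell(t')$, and then $0=\dot Y(t')\theta=\lambda B$. So after $t'$ the memory determines the full log, and the controller can continue to apply $\pi_0$.

Now fix $t\in(t_4,t_4+r)$, with no switch after $t_4$. The trials with data $\theta+\lambda\ell(t)$, $\lambda\in\R$, all have the same memory and the same observation at time $t$. Their states are $x_t+\lambda\xi(t)$. By \eqref{eq:diam}, $\err_0=\infty$.

\medskip
\noindent\emph{Upper bound in (ii).} Let $H,H'$ be $h$-confusable histories of an $\epsilon$-correct controller, and put $d=x(H)-x(H')$. Measure time from their ends. In one experiment issue a task at time $0$. In another, issue it at time $0$ and again at $h/2$. In each experiment the two controls agree on $[0,h]$, so the states differ by $e^{As}d$ there. By \eqref{eq:excess} and the triangle inequality,
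\[
\|\psi_\sigma\|_{[\sigma,h]}\le2\sqrt{2\epsilon}\quad\text{for }\sigma\in\{0,h/2\},\qquad
\text{where }\psi_\sigma(s)=k(T+\sigma-s)e^{As}d .
\]
Expanding,
\[
\psi_\sigma(s)=\alpha+\beta s+\gamma(\sigma-s)+O(h^2|d|),
\]
where $\alpha=k(T)d$, $\beta=k(T)Ad$ and $\gamma=k'(T)d$. These three functionals of $d$ are independent. Indeed, the first entry of $k(T)$ is nonzero, while
\[
k(T)A=(0,60T^{-3},36T^{-2}),\qquad k'(T)+3k(T)/T=(0,36T^{-3},18T^{-2}).
\]
The affine part of $\psi_0$ determines $\alpha$ and $\beta-\gamma$, and that of $\psi_{h/2}$ then determines $\gamma$. Rescaling $s$ by $h$ and using equivalence of norms, we obtain
\[
4\sqrt{2\epsilon}\ \ge\ ch^{1/2}\bigl(|\alpha|+h|\beta|+h|\gamma|\bigr)-Ch^{5/2}|d|\ \ge\ c'h^{3/2}|d|
\]
for small $h$. Theorem~\ref{thm:exact} gives the upper bound.

\medskip
\noindent\emph{Lower bound in (ii).} Let $\epsilon>0$, $h\le r$ and $\lambda>0$, and fix $\xi\ne0$ with $k(T)\xi=0$. Construct a history $H^+$ of $\pi_0$ of length $t=D-h$ as follows. Start from $x_0=0$ with $a_0=1$, and switch at $t-4r$, $t-3r$, $t-2r$ and $t-r$. Take $a_4=1$, and choose $a_1,a_2,a_3$ so that $x(H^+)=\lambda\xi$. Reversing the signs of all the tasks gives a history $H^-$ with $x(H^-)=-\lambda\xi$. The pending observations vanish on $[0,h]$ and equal $\pm\Gamma_{s-h}\neq0$ for $s$ just above $h$. So the splitting time is $h$.

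Change the behavior only in trials where $H^+$ or $H^-$ is followed at once by a switch. On $[t,t+2h)$, apply the control that $\pi_0$ would produce for the same subsequent schedule from the state zero at time $t$. Afterwards act optimally for the true state. Then $H^+$ and $H^-$ are $h$-confusable, since a common continuation begins with a switch and has length at most $h$.

For a task issued at $t+\sigma$ with $0\le\sigma<2h$, the equality case of \eqref{eq:excess} gives the excess cost
\[
\frac{\lambda^2}{2}\int_\sigma^{2h}\bigl(k(T+\sigma-s)e^{As}\xi\bigr)^2ds\le C\lambda^2h^3,
\]
where we used $k(T)\xi=0$. All other tasks are performed optimally. The behavior is thus $\epsilon$-correct for $\lambda=\sqrt{\epsilon/(Ch^3)}$, and Theorem~\ref{thm:exact} shows that the supremum is at least $\lambda|\xi|$.
\end{proof}

The triple integrator satisfies the hypotheses of Theorem~\ref{thm:reach}, and for fixed $h$ the states $\pm\lambda\xi$ stay bounded as $\epsilon\to0$. So part (ii) shows that the square root in \eqref{eq:main} cannot be replaced by a higher power. Part (i) shows that the reaction time hypothesis cannot be deleted from Corollary~\ref{cor:strict}.

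\section{Discussion}\label{sec:disc}

A behavior forces a forward model exactly when it has no confusable histories. Whether such histories exist depends on the tasks and also on how soon the pending observations reveal a difference. For regular reaching problems on analytic plants, one task rules them out for every positive window, and the conclusion degrades only as the square root of the regret. For a fully actuated rigid arm driven by a controller with a positive reaction time, the ability to make one optimal movement on demand already implies a forward model in the sense of \cite{VM}.

As in \cite{VM}, a forward model here means that the state can be decoded from the controller's signals. It does not imply a particular circuit. Our criterion is stated in terms of behavior, and its reduction to NSCTP pairs in Corollary~\ref{cor:VM}(ii) needs a reachability condition. Theorem~\ref{thm:reach} does not cover bounded inputs, for which the saturated example in \cite{VM} shows that a small set of tasks may require no memory at all.

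Two questions seem worth pursuing. Our proof gives no effective bound on $N$, and it would be useful to find the best dependence on the window for nonlinear arms. We have also not treated stochastic plants, where the natural object to recover is the conditional law of the state.

\end{document}
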